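# A Quantile Regression Adapter Beyond the Square-Root Sparsity Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantile regression adapter fits a conditional quantile by adding a sparse correction to a pretrained model. For general bounded covariates, existing guarantees for the $\ell_1$-penalized adapter require $n\gtrsim s^2\log d$ target samples, where $s$ is the number of corrected coefficients. We propose an adapter, computed by a short sequence of convex programs, whose guarantee needs only $n\gtrsim s\log d\log^2 n$. For bounded noise it attains the minimax $\ell_1$ error $s\sqrt{\log d/n}+\|\nu\|_1$, where $\nu$ is the pretraining error, without knowing $s$ or $\nu$. For unbounded noise, the first term is multiplied by an explicit factor determined by the tail. We prove a matching statistical query lower bound for this factor. In particular, two noise moments allow consistent prediction at nearly linear sparsity, while $\alpha\in[2/3,2)$ moments lead to the threshold $n/\log d\asymp s^{2-\alpha/2}$.

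## 1 Introduction

Many decisions depend on a conditional quantile of an outcome for which little data is available. A model trained on a related task can help, provided that only a few of its coefficients need to change.

The paper *A Provable Quantile Regression Adapter via Transfer Learning* (Anonymous, n.d.), cited below as [QA], studies this approach. Its estimator, which we call the *plain adapter*, minimizes the quantile loss with an $\ell_1$ penalty centered at the pretrained coefficients. Theorem 3.5 of [QA] states that, with probability $1-e^{-u}$,

$$\|\widehat\theta-\theta^\star\|_1\lesssim\max\Big\{s\sqrt{\tfrac{\log d+u}{n}},\ ds\|\nu\|_2\Big\}.\tag{1}$$

The penalty level depends on $\|\nu\|_2$. The proof also uses a growth condition (Equation 39 of [QA]) which, for fixed density constants, forces $n\gtrsim ds^2\log d$.

Standard quantile Lasso theory avoids the factor $d$ in this condition, but for general bounded covariates it retains $n\gtrsim s^2\log d$. The reason is that the quantile loss grows only linearly. A correction that changes a few predictions by a large amount can cost more in penalty than it saves in loss. Section 4 shows that the error of the plain adapter can then be arbitrarily large. This leads to our question:

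*How accurately can a quantile model be adapted in polynomial time when the correction has more than $\sqrt n$ nonzero coefficients?*

Our contributions are the following.

- **An adapter without the growth condition.** We add a reweighted quadratic tail to the quantile loss. The resulting guarantee holds up to nearly linear sparsity, with no restricted nonlinearity assumption (Theorem 3.4).
- **The optimal form of (1).** For bounded noise the error is of order $s\sqrt{\log d/n}+\|\nu\|_1$, which is minimax (Corollary 3.5 and Proposition 3.6). The second term is at least $s\sqrt d$ times smaller than that of (1).
- **The dependence on the noise tail.** Under an arbitrary moment condition we give an explicit rate, and show that statistical query algorithms cannot improve it (Theorem 3.7).

### 1.1 Related Work

**High-dimensional quantile regression.** The closest results are due to Belloni & Chernozhukov (2011) and van de Geer & Müller (2012). Theorem 2 of the former requires $s\log(d\vee n)\lesssim q^2n$, where $q$ compares second and third moments of linear forms in the covariates. For bounded covariates their Lemma 2 gives $q\gtrsim s^{-1/2}$. Theorem 6.1 of the latter likewise requires $s\lesssim\sqrt{n/\log d}$. Alquier et al. (2019) and Dedieu (2019) sharpen the logarithm under Bernstein or growth conditions. Nearly linear sparsity is already allowed when all linear forms have equivalent moments, as for Gaussian covariates. We make no such assumption.

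**Transfer learning.** Bastani (2021) analyzes a Lasso centered at a source estimate. Zhang & Zhu (2022), Jin et al. (2023) and Bai et al. (2024) study quantile transfer with access to the source data. We treat $\nu$ by the usual approximate sparsity argument, and claim no novelty for that step.

**Robust estimation and computational limits.** Our loss modifies the reverse Huber function, which Owen (2007) proposed as a penalty. Alternating between fitting and trimming appears in Bhatia et al. (2015). Weights certified through low-order moments appear in Balakrishnan et al. (2017) and Liu & Novikov (2024). Our selection rule is the intersection form of Lepski's method (Goldenshluger & Nemirovski, 1997).

The lower bound uses the average correlation method of Feldman et al. (2017) and the moment matching idea of Diakonikolas et al. (2017). Barriers at $n\asymp s^2$ are known for contaminated and for ill-conditioned sparse regression (Brennan & Bresler, 2020; Buhai et al., 2024). Our instances are correctly specified and have identity covariance.

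### 1.2 Notations

We write $P_n$ for the average over the target sample, and $\Sigma=\mathbb E[xx']$. For $h\in\mathbb R^d$ and an integer $k\ge1$, let

$$\|h\|_\Sigma^2=h'\Sigma h,\qquad \|h\|_n^2=P_n(x'h)^2,\qquad \|h\|_{(k)}=\|h\|_1+\sqrt k\,\|h\|_n .$$

The restriction of $h$ to $S$ is $h_S$, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix. The letters $C,c$ denote absolute positive constants that may change between lines.

## 2 Algorithm Development

### 2.1 Problem Setting

We observe $n\ge3$ independent copies of $(x,y)$, where $y=x'\theta^\star+\epsilon$ and the conditional $\tau$-quantile of $\epsilon$ is zero. The law of $\epsilon$ may depend on $x$. The quantile loss is $\rho_\tau(r)=r(\tau-\mathbf 1\{r\le0\})$.

We are also given an estimate $\widehat\theta_{\rm s}$ of a source parameter $\theta^\star_{\rm s}$. Put $\delta^\star=\theta^\star-\theta^\star_{\rm s}$ and $\nu=\widehat\theta_{\rm s}-\theta^\star_{\rm s}$.

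The algorithm uses a covariate bound $K$, a margin constant $f$ and a moment function $\Psi$, all specified in Assumption 3.1. It also uses a number $b\ge\|\theta^\star-\widehat\theta_{\rm s}\|_1$. This number affects the running time logarithmically and does not enter the error bound.

**Definition 2.1 (Tail Factor).** For $t,\xi>0$, let

$$\mathfrak M(t,\xi)=1\vee\sup_{v\ge1:\ \Psi(v)\le t^2}\ \min\Big\{v,\ \frac{v}{\sqrt{\Psi(v)}}\vee\Big(\frac{v}{\xi\,\Psi(v)}\Big)^{2/3}\Big\},$$

where an empty supremum is zero.

Section 4 evaluates this factor for common tails.

### 2.2 Quantile Regression Adapter with a Reweighted Quadratic Tail

The absolute constants $C_0,c_0,C_2,\gamma$ below are fixed in Appendix A.1. For $u>0$, set

$$L=\log(d\vee n)+u,\qquad\lambda=C_0\sqrt{L/n},\qquad\Lambda=\lambda/f,\qquad \bar k=\Big\lfloor\frac{c_0n}{K^2L\log^2n}\Big\rfloor .$$

For each candidate sparsity $k\in\{1,\dots,\bar k\}$, define $t_k=2\gamma^{-2}(1+K\lambda k)$ and

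$$B_k=1\vee\sup\{v\ge1:\Psi(v)\le t_k^2\},\qquad M_k=B_k\wedge2\mathfrak M(t_k,\Lambda\sqrt k),\qquad\psi_k=M_k\Lambda k .$$

For a weight $w\in[0,1]$, the additional loss is

$$g_{k,w}(r)=\frac{(|r|-M_k)_+^2-(1-w)(|r|-B_k)_+^2}{2M_k}.$$

This function is convex and continuously differentiable. It vanishes for small residuals and is quadratic for moderate ones. Beyond $B_k$, its curvature is proportional to $w$.

The weights should suppress very large noise without removing too much curvature in any sparse direction. We therefore restrict them to the polytope

$$\mathcal W_k=\Big\{w\in[0,1]^n:\ \|P_n(1-w-p)xx'\|_{\max}\le\gamma^2/k\ \text{ for some }p\in[0,\gamma^2]^n\Big\}.$$

It contains the all-ones vector, and every $w\in\mathcal W_k$ satisfies

$$P_n(1-w)(x'h)^2\le\gamma^2\|h\|_{(k)}^2/k\qquad\text{for all }h.\tag{2}$$

**Algorithm 1.** Start with $\theta_0=\widehat\theta_{\rm s}$, $k_0=\bar k$ and $R_0=\max\{2K\sqrt n\,b,\ \psi_{\bar k}\}$. For $j=1,2,\dots$:

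1. Set $R_j=2^{-j}R_0$. Let $k=k_j$ be the largest candidate with $\psi_k\le R_j$. Stop if there is none.
2. Choose $w\in\mathcal W_k$ minimizing $P_n\,w\,(|y-x'\theta_{j-1}|-B_k)_+^2$.
3. Choose $\theta_j$ minimizing
$$P_n\big[\rho_\tau(y-x'\theta)+f\,g_{k,w}(y-x'\theta)\big]+\frac{fR_j}{M_kk}\|\theta-\widehat\theta_{\rm s}\|_1 .$$

Return any point $\widehat\theta$ of the last nonempty set among

$$\mathcal C_j=\bigcap_{0\le i\le j}\{\theta:\|\theta-\theta_i\|_{(k_i)}\le C_2R_i\}.$$

Each round requires a linear program, a convex quadratic program and a second-order cone feasibility problem. There are at most $\log_2(R_0/\Lambda)$ rounds. If $\Psi$ grows at least like a fixed power, this number is $O(\log(n(1+b)))$.

## 3 Theoretical Analysis: Guarantees without the Growth Condition

We begin with the distribution of the target data.

**Assumption 3.1 (Data Setting).**

(i) For all $j$, $\mathbb Ex_j^2\le1$ and $|x_j|\le K$, where $K\ge1$.

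(ii) For some $f>0$, the conditional distribution function $F$ of $\epsilon$ satisfies $F(r|x)\ge\tau+fr$ and $F(-r|x)\le\tau-fr$ for all $0<r\le1$.

(iii) $\mathbb E[\Psi(|\epsilon|)\mid x]\le1$, where $\Psi:[0,\infty)\to(0,\infty]$ is nondecreasing and tends to infinity.

The radius one in (ii) fixes the units of $y$, and implies $f\le1/2$. No smoothness or upper density bound is needed. Part (iii) holds for some $\Psi$ whenever the conditional noise laws form a tight family.

These conditions cover the setting analyzed in [QA]. Its Equation 35 uses $\sum_ix_{ij}^2=n$, which for independent rows means $K=1$. Its Assumption 3.1 bounds the density below at every $y$. We read this as a bound on the interval supporting the density, since it cannot hold on the whole line. The noise is then bounded.

The next condition is the transferability condition of [QA], with the cone constant used in its proof.

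**Definition 3.2 (Compatibility).** A set $S$ of size $s\ge1$ is $\kappa$-compatible if $\|h_S\|_1\le\sqrt s\,\|h\|_\Sigma/\kappa$ whenever $\|h_{S^c}\|_1\le6\|h_S\|_1$.

**Assumption 3.3 (Transferability).** The vector $\delta^\star$ is supported on a $\kappa$-compatible set $S$ of size $s$.

We need no counterpart of the restricted growth condition in Assumption 3.4 of [QA].

**Theorem 3.4 (Convergence Rate of the Adapter).** *Let Assumptions 3.1 and 3.3 hold, and put $k_\star=\lceil C_3s/\kappa^2\rceil$ for an absolute constant $C_3$. Suppose $k_\star\le\bar k$, which holds if*

$$n\ge CK^2(s/\kappa^2)L\log^2n.\tag{3}$$

*Then, with probability at least $1-e^{-u}$, Algorithm 1 satisfies*

$$\|\widehat\theta-\theta^\star\|_1+\sqrt{k_\star}\,\|\widehat\theta-\theta^\star\|_\Sigma\le C\Big(\mathfrak M\big(t_{k_\star},\Lambda\sqrt{k_\star}\big)\,\Lambda k_\star+\|\nu_{S^c}\|_1\Big).$$

The algorithm does not use $s$, $\kappa$ or $\nu$. The estimate $\widehat\theta_{\rm s}$ may even depend on the target sample.

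For noise bounded by $\sigma\ge1$, take $\Psi=1$ on $[0,\sigma]$ and $\Psi=\infty$ elsewhere. Then $\mathfrak M\le\sigma$. Applying Definition 3.2 to a basis vector also gives $s/\kappa^2\ge1$, so we obtain the following.

**Corollary 3.5 (Bounded Noise).** *If in addition $|\epsilon|\le\sigma$ with $\sigma\ge1$, then with probability at least $1-e^{-u}$,*

$$\|\widehat\theta-\theta^\star\|_1\le C\Big(\frac{\sigma s}{f\kappa^2}\sqrt{\frac Ln}+\|\nu\|_1\Big),\qquad\|\widehat\theta-\theta^\star\|_\Sigma\le C\Big(\frac{\sigma}{f\kappa}\sqrt{\frac{sL}n}+\frac{\kappa\|\nu\|_1}{\sqrt s}\Big).$$

To discuss optimality, let $\mathcal P(s,\varrho)$ be the class of models satisfying both assumptions with

$$\tau=\tfrac12,\quad f=\tfrac14,\quad x\in\{\pm1\}^d,\quad\mathbb Ex=0,\quad\Sigma=I,\quad\widehat\theta_{\rm s}=0,\quad\|\nu\|_1\le\varrho .$$

For this class we normalize $\Psi(1)=1/2$.

**Proposition 3.6 (Statistical Rate).**

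(a) *If $d\ge16s$, then for every estimator there is a model in $\mathcal P(s,\varrho)$ with $|\epsilon|\le1$ under which, with probability at least $1/3$,*
$$\|\widehat\theta-\theta^\star\|_1\ge c\Big(s\sqrt{\log(d/s)/n}+\min\{\varrho,d/\sqrt n\}\Big).$$

(b) *In Algorithm 1, replace $\mathcal W_k$ by the set of all $w\in[0,1]^n$ satisfying (2). Then Theorem 3.4 holds with every $t_k$ replaced by an absolute constant. Its tail factor is therefore bounded by a constant depending only on $\Psi$.*

Part (a) is a standard Fano bound. It shows that the $\ell_1$ rate of Corollary 3.5 is minimax when $\log(d/s)\asymp L$ and $\|\nu\|_1\lesssim d/\sqrt n$. Part (b) removes the tail factor, but gives no efficient way to optimize the weights. Our last result shows that the factor is necessary in a standard model of computation.

A *statistical query algorithm* submits functions $\Phi(x,y)\in[0,1]$, possibly adaptively and at random. The oracle $\mathrm{VSTAT}(m)$ returns $p=\mathbb E\Phi$ up to an error of $\max\{1/m,\sqrt{p(1-p)/m}\}$. A sample of size $n$ answers polynomially many fixed queries to this precision with $m\asymp n/\log d$.

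**Theorem 3.7 (Optimality of the Tail Factor).** *For every $A\ge1$ there is a constant $a=a(A)$ with the following property. Let $s$ be even, $s\le m$ and $d\ge s^3$. Put $t=s/\sqrt m$ and $\xi=\sqrt{s/m}$, and suppose*

$$\mathfrak M^\circ:=\mathfrak M\big(t/(4a),\xi\big)\ge16 .$$

*For every algorithm making at most $d^A$ queries, there are a model in $\mathcal P(s,0)$ and a valid $\mathrm{VSTAT}(m)$ oracle for which, with probability at least $3/4$,*

$$\|\widehat\theta-\theta^\star\|_1\ge\frac{\mathfrak M^\circ t}{8a}\qquad\text{and}\qquad\|\widehat\theta-\theta^\star\|_\Sigma\ge\frac{\mathfrak M^\circ\xi}{8a}.$$

With $m=n/L$, this matches Theorem 3.4 up to constants, including a constant in the first argument of $\mathfrak M$. That constant is immaterial if $\Psi(rv)\ge r^\alpha\Psi(v)$ for some $\alpha>0$ and all $r,v\ge1$, as rescaling $v$ in Definition 2.1 shows. For such $\Psi$, the remaining case $\mathfrak M^\circ<16$ has a bounded tail factor, and Proposition 3.6(a) gives the matching $\ell_1$ bound.

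## 4 Examples

In this section $\nu=0$, $d\ge n$, and $K,f,\kappa,u$ are fixed.

**How does the rate depend on the noise?** Let $t=s\sqrt{\log d/n}\ge1$ and $\xi=\sqrt{s\log d/n}\le1$. Under (3), the $\ell_1$ error bound is of order $t\,\mathfrak M$ and the prediction error bound is of order $\xi\,\mathfrak M$. Maximizing over $v$ in Definition 2.1 gives the following orders.

| Noise | $\mathfrak M$ |
|---|---|
| bounded | $1$ |
| sub-Gaussian | $\sqrt{1+\log\min\{t,1/\xi\}}$ |
| $\alpha\ge2$ moments | $\min\{t^{2/\alpha},\xi^{-2/(2\alpha+1)}\}$ |
| $1\le\alpha<2$ moments | $t^{2/\alpha-1}+\min\{t^{2/\alpha},\xi^{-2/(2\alpha+1)}\}$ |
| $0<\alpha<1$ moments | $t^{2/\alpha-1}+\min\{t^{2/\alpha},(t^{2/\alpha-2}/\xi)^{2/3}\}$ |

For $\alpha\ge2$, the prediction error is $O(\xi^{(2\alpha-1)/(2\alpha+1)})$, so it vanishes throughout the range (3). For $2/3\le\alpha<2$, the bound vanishes exactly when $n/\log d\gg s^{2-\alpha/2}$.

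**Is a new estimator necessary?** Let $s$ be even and $Z=\sum_{j\in S}x_j$. Let $Z=0$ with probability $1-1/s$, and $Z=\pm s$ with probability $1/(2s)$ each. Given $Z$, draw $x$ uniformly from the points of $\{\pm1\}^d$ with that sum. Since $\mathbb EZ^2=s$, exchangeability gives $\Sigma=I$.

Take $\tau=1/2$, $\widehat\theta_{\rm s}=0$, noise uniform on $[-1,1]$, and $\theta^\star=(H/s)\mathbf 1_S$ with $H\ge s/4$. By Markov's inequality, $P_n(Z\ne0)\le4/s$ with probability at least $3/4$. On this event, compare the objective of the plain adapter at its minimizer and at zero. For every penalty level $\lambda'\ge8/s$, this gives

$$\|\widehat\theta_{\rm plain}\|_1\le\frac{1+4H/s}{2\lambda'}\le\frac H2 .$$

The error is thus at least $H/2$, where $H$ is arbitrarily large. The penalty prescribed in [QA] exceeds $8/s$ once $s\gtrsim\sqrt{n/\log d}$. The bound of Corollary 3.5 does not depend on $H$.

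## 5 Conclusion

A reweighted quadratic tail extends efficient quantile adaptation from $s\lesssim\sqrt{n/\log d}$ to nearly linear sparsity. Its rate is minimax for bounded noise and matches a statistical query lower bound for unbounded noise.

Three limitations remain. The computational lower bound concerns statistical query algorithms only. The method needs bounds on $f$ and on the noise tail, and its constants are not optimized. Finally, the tail factor is a worst case over covariate distributions, and the plain adapter avoids it when linear forms have equivalent moments.

## References

- Alquier, P., Cottet, V., Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Annals of Statistics* 47.
- Anonymous (n.d.). A provable quantile regression adapter via transfer learning. Manuscript under review. [QA]
- Bai, R., Zhang, Y., Yang, H., Zhu, Z. (2024). Transfer learning for high-dimensional quantile regression with distribution shift. arXiv:2411.19933.
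- Balakrishnan, S., Du, S., Li, J., Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. *COLT*.
- Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science* 67.
- Belloni, A., Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics* 39.
- Bhatia, K., Jain, P., Kar, P. (2015). Robust regression via hard thresholding. *NeurIPS*.
- Brennan, M., Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.
- Buhai, R.-D., Ding, J., Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
- Dedieu, A. (2019). Improved error rates for sparse (group) learning with Lipschitz loss functions. arXiv:1910.08880.
- Diakonikolas, I., Kane, D., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
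- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* 64.
- Goldenshluger, A., Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* 6.
- Haviv, I., Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. *SODA*.
- Jin, J., Yan, J., Chen, K. (2023). Transfer learning with quantile regression. Preprint.
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Liu, C.-H., Novikov, G. (2024). Robust sparse regression with non-isotropic designs. arXiv:2410.23937.
- Owen, A. (2007). A robust hybrid of lasso and ridge regression. *Contemporary Mathematics* 443.
- Rudelson, M., Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics* 61.
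- van de Geer, S., Müller, P. (2012). Quasi-likelihood and/or robust estimation in high dimensions. *Statistical Science* 27.
- Zhang, Y., Zhu, Z. (2022). Transfer learning for high-dimensional quantile regression via convolution smoothing. arXiv:2212.00428.

## A Proof of Theorem 3.4

Subsection A.1 fixes notation and constants. Subsection A.2 constructs a good event and analyzes one round of the algorithm. Subsection A.3 completes the proof.

### A.1 Notation and Constants

Write $\phi(r)=\min\{r^2,|r|\}$ and $\varrho=\|\nu_{S^c}\|_1$. Since $\theta^\star-\widehat\theta_{\rm s}=\delta^\star-\nu$, we have $\varrho\le b$. For a fixed $k$ we drop the index from $M_k,B_k,t_k$, and set

$$\iota=\mathbf 1\{|\epsilon|\le M\},\qquad w^\star=\mathbf 1\{|\epsilon|\le B\},\qquad q=\frac{\operatorname{sign}(\epsilon)\,\big((|\epsilon|\wedge B)-M\big)_+}{M},\qquad\bar q=\mathbb E[q\mid x].$$

Then

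$$g_{k,w}'(\epsilon)=q+w\operatorname{sign}(\epsilon)(|\epsilon|-B)_+/M.\tag{4}$$

The constants are chosen in the following order. Lemma A.2 determines the absolute constant $C_1\ge1$ in (E2) below. We set

$$C_2=128C_1^2,\qquad C_3=(64C_1)^2,\qquad\gamma=1/(128C_2).$$

We then take $C_0\ge1$ large, and finally $c_0\le1$ small.

We use Bernstein's inequality in the following form. An average of $n$ independent centered variables, with variances at most $V$ and absolute values at most $J$, exceeds $\sqrt{2Vz/n}+Jz/n$ in absolute value with probability at most $2e^{-z}$.

### A.2 Technical Lemmas for Theorem 3.4

**Lemma A.1 (Bias and Variance of the Tail Score).** *Almost surely,*

$$\mathrm P(|\epsilon|>B\mid x)\le t^{-2},\qquad\mathrm P(|\epsilon|>M\mid x)\le\tfrac14,$$
$$|q|\le t,\qquad\mathbb E[q^2\mid x]\le\tfrac14,\qquad|\bar q|\le\min\{\tfrac14,\Lambda\sqrt{kM}\}.$$

*Proof.* If $|\epsilon|>B$, then $\Psi(|\epsilon|)>t^2$. Markov's inequality gives the first claim. If $M=B$, the others follow because $q=0$ and $t\ge2$.

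Otherwise $M=2\mathfrak M(t,\Lambda\sqrt k)$. Every $v\in(M,B)$ satisfies $\Psi(v)\le t^2$ and $v>\mathfrak M(t,\Lambda\sqrt k)$. Definition 2.1 therefore gives

$$(v/M)^2\le\Psi(v)/4,\qquad v/M\le\Lambda\sqrt{kM}\,\Psi(v).$$

Put $Y=\mathbf 1\{|\epsilon|>M\}(|\epsilon|\wedge B)/M$. By monotonicity of $\Psi$, letting $v\uparrow B$ when $|\epsilon|\ge B$, we get

$$Y\le t,\qquad Y^2\le\Psi(|\epsilon|)/4,\qquad Y\le\Lambda\sqrt{kM}\,\Psi(|\epsilon|).$$

Both $|q|$ and $\mathbf 1\{|\epsilon|>M\}$ are at most $Y$, and $Y\le Y^2$. Taking conditional expectations proves the claims. ∎

The next lemma is a constant-factor version of known results for bounded designs (Rudelson & Vershynin, 2008; Haviv & Regev, 2016). Its proof uses Maurey's sampling argument.

**Lemma A.2 (Comparison of Quadratic Forms).** *Let $z_1,\dots,z_n$ be independent with law $P$ on $[-K,K]^d$. With probability at least $1-e^{-4L}$, for all $h$ and both orderings $\{Q,Q'\}=\{P,P_n\}$,*

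$$Q(z'h)^2\le C\,Q'(z'h)^2+CK^2\frac{L\log^2n}{n}\|h\|_1^2 .$$

*Proof.* By scaling, take $K=\|h\|_1=1$. Let $a$ range over the numbers $2^{-j}$ in $[n^{-1/2},1]$, and put $m_a=\lceil2a^{-2}\log(2n)\rceil$.

Let $\tilde h$ be the average of $m_a$ independent vectors, each equal to $\operatorname{sign}(h_j)e_j$ with probability $|h_j|$. For fixed $z$, Hoeffding's inequality gives $\mathrm P(|z'(\tilde h-h)|>a)\le1/n$.

All possible values of $\tilde h$ lie in a set of size at most $(2d)^{m_a}$ that does not depend on $h$. Apply Bernstein's inequality at level $8m_aL$, and take a union bound over these sets and over $a$. With probability at least $1-e^{-4L}$, all such values satisfy

$$Q(|z'\tilde h|>2a)\le2Q'(|z'\tilde h|>2a)+Cm_aL/n .$$

Averaging over $\tilde h$ yields

$$Q(|z'h|>3a)\le2Q'(|z'h|>a)+Cm_aL/n .$$

Multiply by $a^2$ and sum over $a$. The lemma follows from $\sum_aa^2m_a\le C\log^2n$ and the following inequalities, valid for $|r|\le1$:

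$$r^2\le36\sum_aa^2\mathbf 1\{|r|>3a\}+\frac{36}n,\qquad\sum_aa^2\mathbf 1\{|r|>a\}\le\frac43r^2 .\qquad∎$$

**Lemma A.3 (Good Event).** *If $\bar k\ge1$, then with probability at least $1-e^{-u}$ the following hold for all $h$ and all $k\le\bar k$:*

- **(E1)** $\ G(h):=P_n[\rho_\tau(\epsilon-x'h)-\rho_\tau(\epsilon)]\ge\frac f2P_n\phi(x'h)-\frac\lambda8(\|h\|_1+\lambda)$.
- **(E2)** $\ \max\{\|h\|_\Sigma,\|h\|_n\}\le C_1\big(P_n\iota(x'h)^2\big)^{1/2}+\|h\|_1/\sqrt k$.
- **(E3)** $\ \|P_n(q-\bar q)x\|_\infty\le\lambda/8$.
- **(E4)** $\ w^\star\in\mathcal W_k$.

*Proof.* We use at most $5n$ events, each failing with probability at most $e^{-4L}$. Their total failure probability is at most $e^{-u}$.

*(E2).* Apply Lemma A.2 to $x$ and, for each $k$, to $\iota x$. Lemma A.1 gives $\mathbb E\iota(x'h)^2\ge\frac34\|h\|_\Sigma^2$. Combining the two comparisons gives (E2) with an absolute $C_1$, because $K^2L\log^2n/n\le c_0/k$ and $c_0$ is small. The comparison for $x$ also gives $\max_jP_nx_j^2\le C$.

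*(E1).* Condition on covariates satisfying the last bound. Assumption 3.1(ii) implies

$$\mathbb EG(h)=P_n\int_0^{x'h}(F(r|x)-\tau)\,dr\ge\frac f2P_n\phi(x'h).$$

Let $Z_r=\sup_{\|h\|_1\le r}|G(h)-\mathbb EG(h)|$, and let $\sigma_i$ be independent signs. The loss is 1-Lipschitz. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor two inside a convex increasing function. Hence, for $z>0$,

$$\mathbb Ee^{zZ_r}\le\mathbb Ee^{4zr\|P_n\sigma x\|_\infty}\le2d\,e^{Cz^2r^2/n}.$$

For large $C_0$, it follows that $Z_r\le\lambda r/32$ except with probability $e^{-5L}$. Apply this to $r=\lambda,2\lambda,4\lambda,\dots$, up to the first radius $\bar r\ge1/\lambda$. There are at most $n$ such radii. This proves (E1) for $\|h\|_1\le\bar r$.

For larger $h$, put $a=\bar r/\|h\|_1$. Convexity gives $G(h)\ge G(ah)/a$, and $\phi(ar)/a\ge|r|-1/(4a)$ for all $r$. Therefore

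$$G(h)\ge\frac f2P_n|x'h|-\frac{f\|h\|_1}{8\bar r}-\frac{\lambda\|h\|_1}{32}\ge\frac f2P_n\phi(x'h)-\frac\lambda8\|h\|_1 .$$

*(E3).* Lemma A.1, Bernstein's inequality and a union bound over coordinates give the bound $C(\sqrt{L/n}+KtL/n)$. Since $K^2kL/n\le c_0$,

$$KtL/n\le2\gamma^{-2}\big(\sqrt{c_0L/n}+c_0\lambda\big).$$

The bound is thus at most $\lambda/8$ for large $C_0$ and small $c_0$.

*(E4).* Take $p_i=\mathrm P(|\epsilon_i|>B\mid x_i)\le t^{-2}\le\gamma^2$. The variables $(1-w^\star-p)x_jx_l$ are centered, bounded by $K^2$, and have variance at most $K^2/t^2$. Bernstein's inequality and a union bound over $j,l$ give

$$\|P_n(1-w^\star-p)xx'\|_{\max}\le K\lambda/t+CK^2L/n\le\gamma^2/k .\qquad∎$$

The remaining lemma is deterministic. It shows that each round halves the error radius.

**Lemma A.4 (One Round).** *Assume (E1)–(E4). Suppose that $k_j\ge k_\star$, $R_j\ge\varrho$ and $\|\theta_{j-1}-\theta^\star\|_{(k_{j-1})}\le C_2R_{j-1}$. Then $\|\theta_j-\theta^\star\|_{(k_j)}\le C_2R_j$.*

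*Proof.* Write $k=k_j$, $R=R_j$ and $\mu=R/(Mk)$. Since $R\ge\psi_k$, we have $\mu\ge\Lambda\ge\lambda$ and $R\ge\lambda$. Put

$$h=\theta_j-\theta^\star,\qquad\zeta=x'h,\qquad N=\|h\|_1,\qquad T=\|h\|_{(k)},\qquad U^2=P_nw\iota\zeta^2 .$$

*Step 1: the weights preserve curvature.* By (2), $(P_n\iota\zeta^2)^{1/2}\le U+\gamma T/\sqrt k$. Thus (E2) gives $T\le2N+C_1\sqrt kU+C_1\gamma T$. Since $C_1\gamma\le1/2$,

$$T\le4N+2C_1\sqrt k\,U.\tag{5}$$

Also, (E2) gives $\sqrt k\|h\|_\Sigma\le C_1T$. Outside the cone of Definition 3.2 we have $\|h_S\|_1\le N/7$. As $k\ge(64C_1)^2s/\kappa^2$, in all cases

$$\|h_S\|_1\le N/7+\sqrt s\,\|h\|_\Sigma/\kappa\le N/7+T/64.\tag{6}$$

*Step 2: the weights suppress large noise.* Let $h^-=\theta_{j-1}-\theta^\star$. By (E4), $w^\star$ is feasible in the weight update, and its objective value is at most $\|h^-\|_n^2$. Moreover,

$$(|\epsilon|-B)_+\le(|\epsilon-x'h^-|-B)_++|x'h^-| .$$

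Using $k_{j-1}\ge k$ and $R_{j-1}=2R$, we obtain

$$\big(P_nw(|\epsilon|-B)_+^2\big)^{1/2}\le2\|h^-\|_n\le4C_2R/\sqrt k .$$

The quantity $(|\epsilon|-B)_+$ vanishes where $w^\star=1$. Cauchy–Schwarz and (2), applied to $w^\star$, therefore give

$$\frac1MP_nw(|\epsilon|-B)_+|\zeta|\le\frac{4C_2R}{M\sqrt k}\cdot\frac{\gamma T}{\sqrt k}=\frac{\mu T}{32}.\tag{7}$$

*Step 3: the quantile loss absorbs the bias.* Since $|\bar q|\le1/4$, considering $|\zeta|\le1$ and $|\zeta|>1$ separately gives $|\bar q\zeta|\le\phi(\zeta)/4+\bar q^2$. Lemma A.1 gives $\bar q^2\le\Lambda^2kM\le\mu R$. Together with (E3),

$$P_nq\zeta\le\tfrac14P_n\phi(\zeta)+\mu R+\mu N/8.\tag{8}$$

*Step 4: the two losses together grow quadratically.* We claim that

$$\tfrac14\phi(\zeta)+g_{k,w}(\epsilon-\zeta)-g_{k,w}(\epsilon)+g'_{k,w}(\epsilon)\zeta\ge\frac{w\iota\zeta^2}{16M}.\tag{9}$$

If $\iota=0$, this follows from convexity. If $\iota=1$, then $g_{k,w}(\epsilon)=g'_{k,w}(\epsilon)=0$. For $|\zeta|\le4M$, use $\phi(\zeta)\ge\zeta^2/(4M)$. For $|\zeta|>4M$, use

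$$g_{k,w}(\epsilon-\zeta)\ge\frac{w(|\zeta|-2M)^2}{2M}\ge\frac{w\zeta^2}{8M}.$$

*Step 5: the basic inequality.* The triangle inequality gives

$$\|\theta_j-\widehat\theta_{\rm s}\|_1-\|\theta^\star-\widehat\theta_{\rm s}\|_1\ge N-2\|h_S\|_1-2\varrho .$$

Compare the objective at $\theta_j$ and $\theta^\star$, divide by $f$, and apply (E1):

$$\tfrac12P_n\phi(\zeta)+P_n[g_{k,w}(\epsilon-\zeta)-g_{k,w}(\epsilon)]+\mu(N-2\|h_S\|_1-2\varrho)\le\frac\mu8(N+\lambda).$$

Substituting (4) and (6)–(9), and using $\varrho,\lambda\le R$, yields

$$\frac{U^2}{16M}+\frac{13}{28}\mu N\le\frac{\mu T}{16}+4\mu R .$$

Now apply (5) and multiply by $Mk$:

$$\frac{kU^2}{16}+\frac3{14}RN\le\frac{C_1}8R\sqrt k\,U+4R^2\le\frac{kU^2}{32}+5C_1^2R^2 .$$

Hence $N\le25C_1^2R$ and $\sqrt kU\le13C_1R$. By (5), $T\le126C_1^2R\le C_2R$. ∎

### A.3 Proof of Theorem 3.4

Work on the event of Lemma A.3. Let $J$ be the last index with $k_J\ge k_\star$ and $R_J\ge\varrho$. Index zero has both properties. Both sequences are nonincreasing, so every $j\le J$ has them too. Maximality of $J$ gives

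$$R_J<2\max\{\psi_{k_\star},\varrho\}.$$

Initially, $\|\theta_0-\theta^\star\|_{(k_0)}\le b+K\sqrt n\,b\le R_0$. Lemma A.4 and induction show that $\theta^\star\in\mathcal C_J$. This set is therefore nonempty, and it contains $\widehat\theta$. Consequently,

$$\|\widehat\theta-\theta^\star\|_{(k_J)}\le2C_2R_J\le4C_2\max\{\psi_{k_\star},\varrho\}.$$

By (E2), $\sqrt{k_\star}\|h\|_\Sigma\le C_1\|h\|_{(k_J)}$ for every $h$. Finally, $\psi_{k_\star}\le2\mathfrak M(t_{k_\star},\Lambda\sqrt{k_\star})\Lambda k_\star$. ∎

## B Proofs of the Optimality Results

### B.1 Proof of Proposition 3.6

(a) Let $x$ be uniform on $\{\pm1\}^d$. Let the noise be independent of $x$, with density $g(r)=\cos^2(\pi r/2)$ on $[-1,1]$. Its distribution function is concave on $[0,1]$, so Assumption 3.1 holds.

Form $l$ disjoint blocks of $D=\lfloor d/l\rfloor\ge16$ coordinates. In each block, give $\theta^\star$ a single nonzero entry $\beta$ at an independent uniform position, where $0\le\beta\le\sqrt{\log D/n}/(2\pi)$.

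Reveal the positions in all blocks but one. The response then reduces to $\beta x_J+\epsilon$, where $J$ is the unknown position. Put $g_\pm=g(\cdot\mp\beta)$, and use as reference the law under which this response is independent of $x$ with density $(g_++g_-)/2$. The Kullback–Leibler divergence per observation is at most the chi-square divergence, which is

$$\int\frac{(g_+-g_-)^2}{2(g_++g_-)}\le\int(\sqrt{g_+}-\sqrt{g_-})^2\le4\beta^2\int\big((\sqrt g)'\big)^2=\pi^2\beta^2 .$$

By Fano's inequality, every guess of $J$ fails with probability at least $1/2$. An $\ell_1$ error below $\beta$ on the block would identify $J$. So the expected number of blocks with error at least $\beta$ is at least $l/2$, and with probability at least $1/3$ the total error is at least $l\beta/4$.

For the first term, take $l=s$, $\nu=0$ and the largest permitted $\beta$. For the second, take $l=\lfloor d/16\rfloor$, $\delta^\star=0$, $\nu=-\theta^\star$ and $\beta=\min\{\varrho/l,c/\sqrt n\}$. The larger of the two bounds is at least half their sum.

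(b) Replace every $t_k$ by a constant $t_0\ge2$. Lemma A.4 uses only (2) and the feasibility of $w^\star$, and the proofs of (E1)–(E3) still apply. It remains to verify (2) for $w^\star$. Lemma A.2, applied to $(1-w^\star)x$, and (E2) give

$$P_n(1-w^\star)(x'h)^2\le Ct_0^{-2}\|h\|_\Sigma^2+Cc_0\|h\|_1^2/k\le C(C_1^2t_0^{-2}+c_0)\|h\|_{(k)}^2/k .$$

Choose $t_0$ large and then $c_0$ small. ∎

### B.2 Proof of Theorem 3.7

The construction places most of the signal on rare covariate values. The noise then hides these values from the low-order conditional moments of $x$ given $y$.

Set $j_0=4\lceil A\rceil+8$, and choose $a\ge128$ with $a^2\ge1600\cdot2^{j_0}j_0^4$. By Definition 2.1, there is $v\ge1$ with $\frac12\le\Psi(v)\le t^2/(16a^2)$ and

$$G:=\min\Big\{v,\ \frac v{\sqrt{\Psi(v)}}\vee\Big(\frac v{\xi\Psi(v)}\Big)^{2/3}\Big\}\ge\frac{\mathfrak M^\circ}2\ge8 .$$

In particular $t\ge a$, which implies $s\ge128$ and $m\le s^2\le d$. Put $H=v/2$ and $\omega=1/(64\Psi(v))$. Then

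$$\frac{a^2}{4t^2}\le\omega\le\frac1{32},\qquad\frac v{\sqrt{2\Psi(v)}}\le G\le2H .$$

**Step 1: the covariates.** Choose an even integer $z_2\in[aH\sqrt m/G,\ 2aH\sqrt m/G]$. The bounds on $G$ give $z_2^2\ge a^2m/4\ge2s$ and $z_2\le a\sqrt{2m\Psi(v)}\le s$. We distinguish two cases.

- *Case I: $G\le v/\sqrt{\Psi(v)}$.* Then $G\le16H\sqrt\omega$. Set $z_1=0$.
- *Case II: $G>v/\sqrt{\Psi(v)}$.* Then $\xi G^{3/2}\le v/\Psi(v)=128H\omega$, and hence $\xi\sqrt G\le\Psi(v)^{-1/2}\le\sqrt2$. It follows that $s/G\ge t^2/2\ge4$. Choose an even integer $z_1\in[\sqrt{s/G},2\sqrt{s/G}]$.

In both cases $z_1^2\le s/2$. Define $p$ by $(1-p)z_1^2+pz_2^2=s$, so that $0<p\le s/z_2^2\le1/2$.

For a set $S$ of size $s$, let $Z=\sum_{j\in S}x_j$ be symmetric, with $|Z|=z_2$ with probability $p$ and $|Z|=z_1$ otherwise. Given $Z$, let $x$ be uniform among the points of the cube with that sum. Symmetry, exchangeability and $\mathbb EZ^2=s$ give $\mathbb Ex=0$ and $\Sigma=I$. Set $\theta_S=(H/z_2)\mathbf 1_S$. Then

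$$\|\theta_S\|_1\ge\frac{\mathfrak M^\circ t}{4a},\qquad\|\theta_S\|_2\ge\frac{\mathfrak M^\circ\xi}{4a}.\tag{10}$$

**Step 2: the response.** In Case I, put $\beta=\Delta=\eta=0$. In Case II, put

$$\beta=\frac{Hz_1}{z_2},\qquad\Delta=\frac{pz_2}{2(1-p)z_1},\qquad\eta=\frac{\beta+\Delta/(1-2\omega)}{1/2-\beta}.$$

In that case,

$$\Delta\le\frac s{z_1z_2}\le\frac{\xi G^{3/2}}{aH}\le\omega,\qquad\beta\vee\Delta\le\frac{2\xi\sqrt G}a\le\frac1{32},\qquad\eta\le5(\beta\vee\Delta).$$

Let $I_0=[-\frac12,\frac12]$. If $Z=\pm z_2$, let $y$ be uniform on $\pm H+I_0$. If $Z=\sigma z_1$ with $\sigma=\pm1$, give $y$ the density

$$\begin{cases}(1-2\omega)(1+\sigma\eta\operatorname{sign}y),&y\in I_0,\\ \omega-\sigma\Delta,&y\in H+I_0,\\ \omega+\sigma\Delta,&y\in-H+I_0.\end{cases}$$

Call the resulting law $P_S$. For $\sigma=1$, the choice of $\eta$ gives

$$\mathrm P(y\le\beta\mid x)=\tfrac12+\Delta+(1-2\omega)\big(\beta-\eta(\tfrac12-\beta)\big)=\tfrac12 .$$

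By symmetry, the conditional median is always $x'\theta_S$. The conditional density is at least $3/4$ within distance $15/32$ of the median, so the margin condition holds with $f=1/4$.

Furthermore, $|\epsilon|\le1$ except on an event of conditional probability at most $2\omega$, on which $|\epsilon|\le H+1\le v$. Thus $\mathbb E[\Psi(|\epsilon|)\mid x]\le\frac12+2\omega\Psi(v)\le1$, and $P_S\in\mathcal P(s,0)$.

**Step 3: conditional moments.** For $I\subseteq S$ with $|I|=i$, let $c_i(y)=\mathbb E[\prod_{j\in I}x_j\mid y]$. We show that

$$\mathbb Ec_i^2\le\frac{400\,i^4}{a^2m}\qquad(i\ge1).\tag{11}$$

First, $c_1=\mathbb E[Z\mid y]/s$. In Case I it vanishes on $I_0$, and

$$\mathbb Ec_1^2=\frac{2(pz_2/2)^2}{s^2\,(p/2+(1-p)\omega)}\le\frac p{s\omega}\le\frac{G^2}{a^2H^2m\omega}\le\frac{256}{a^2m}.$$

In Case II it vanishes on $\pm H+I_0$, because $pz_2/2=(1-p)z_1\Delta$. On $I_0$ we have $|c_1|=z_1\eta/s\le20/(a\sqrt m)$.

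Now let $i\ge2$. Sampling $i$ coordinates of $S$ with and without replacement differs by at most $i^2/(2s)$ in total variation. Hence

$$\Big|\mathbb E\Big[\prod_{j\in I}x_j\,\Big|\,Z\Big]\Big|\le(Z/s)^2+i^2/s .$$

Let $V=\mathbb E[Z^2/s\mid y]$. Since $y$ depends on $x$ only through $Z$, we get $|c_i|\le(V+i^2)/s$. Given $y$, the event $|Z|=z_2$ has probability at most $p/\omega$, so $V\le2/\omega$. As $\mathbb EV=1$, it follows that $\mathbb EV^2\le2/\omega$. Therefore

$$\mathbb Ec_i^2\le\frac{4/\omega+2i^4}{s^2}\le\frac{6i^4}{\omega s^2}\le\frac{24\,i^4}{a^2m},$$

which proves (11).

Let $P_0$ be the law under which $x$ is uniform on the cube and independent of $y$, with the same marginal for $y$. Expanding the likelihood ratio $\mathcal L_S=dP_S/dP_0$ in the monomials of $x$ gives

$$\mathbb E_0(\mathcal L_S-1)(\mathcal L_{S'}-1)=\chi(|S\cap S'|),\qquad\chi(j)=\sum_{i=1}^j\binom ji\mathbb Ec_i^2 .$$

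Always $\chi(j)\le2^j$. By (11) and the choice of $a$, $\chi(j)\le1/(4m)$ for $j\le j_0$.

**Step 4: each query reveals few supports.** Fix a query $\Phi$. Say that it *exposes* $S$ if $\mathbb E_0\Phi$ is not a valid oracle answer under $P_S$. In that case $D_S=\mathbb E_S\Phi-\mathbb E_0\Phi$ satisfies

$$\operatorname{Var}_0\Phi\le\mathbb E_S\Phi\,(1-\mathbb E_S\Phi)+|D_S|<2mD_S^2 .$$

Let $\mathcal B$ be the family of exposed sets with a given sign of $D_S$. Suppose it contains a fraction $\bar\pi>0$ of all sets of size $s$. For fixed $S$ and uniform $S'$, we have $\mathrm P(|S\cap S'|\ge j)\le(s^2/d)^j$. Average $D_S=\mathbb E_0(\Phi-\mathbb E_0\Phi)(\mathcal L_S-1)$ over $\mathcal B$ and apply Cauchy–Schwarz. This gives

$$\frac1{2m}<\frac1{|\mathcal B|^2}\sum_{S,S'\in\mathcal B}\chi(|S\cap S'|)\le\frac1{4m}+\frac1{\bar\pi}\sum_{j>j_0}\Big(\frac{2s^2}d\Big)^j .$$

Since $d\ge s^3\ge2^{21}$, we have $2s^2/d\le d^{-1/4}$, so the last sum is at most $d^{-j_0/4}$. Using $m\le d$, we conclude that $\bar\pi\le4d^{-A-1}$.

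**Step 5: conclusion.** Let the oracle answer $\mathbb E_0\Phi$ whenever this is valid, and answer truthfully otherwise. Fix the randomness of the algorithm, and consider the run in which every answer is $\mathbb E_0\Phi$. Its queries expose at most a fraction $8/d$ of the supports. For all other supports, the algorithm returns the same vector $\widehat\theta$.

In either the $\ell_1$ or the $\ell_2$ norm, one vector cannot lie within $\|\theta_S\|/2$ of both $\theta_S$ and $\theta_{S'}$ when $S$ and $S'$ are disjoint. So, in each norm, it is this close for at most a fraction $s^2/d$ of the supports. Both errors are therefore at least $\|\theta_S\|/2$ for a fraction at least $1-8/d-2s^2/d\ge3/4$ of the supports.

Averaging over the randomness gives one $S$ for which this happens with probability at least $3/4$. The theorem follows from (10) and $\Sigma=I$. ∎
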